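# Exact Minimax Power for Testing One Kronecker Factor from a Fixed Number of Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesis on the row covariance of matrix-variate data usually has to be tested without knowing the column covariance. We determine what this costs for $T$ Gaussian $p\times q$ matrices, with $T$ fixed, against a rank-one alternative of unknown direction. The minimax power over all tests has an explicit limit. It is attained by a function of the eigenvalues of a whitened and reweighted sample covariance matrix, whose null law is free of the column covariance. With two matrices and $q\ge 2p$, a positive spike can be detected consistently if and only if its size is at least the golden ratio. We also find the best power of tests invariant under linear maps of the columns, such as the likelihood ratio test. Their detection threshold is strictly higher, and can be infinite. The case of a prescribed column spectrum is discussed as well.

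## 1 Introduction

Covariance testing is well understood when the observations are independent vectors. In a data matrix, both rows and columns may be dependent. A standard description is the separable model
$$Y_t=UX_tV'\quad(t=1,\dots,T),\qquad \Sigma_U=UU',\quad \Sigma_V=VV',\tag{1}$$
where the $p\times q$ matrices $X_t$ have independent standardized entries. Then $\mathrm{Vec}(Y_t)$ has covariance $\Sigma_V\otimes\Sigma_U$.

Yu, Xie and Zhou (2023) test $\Sigma_U=\Sigma_{U_0}$, with $\Sigma_V$ as a nuisance, through linear spectral statistics of $\sum_tY_tY_t'$ as $T,p,q\to\infty$. They also try whitening the columns by an estimate of $\Sigma_V$, and report sizes as large as one. If $\Sigma_V$ were known, whitening would be the right thing to do. This leaves a question. Is whitening only miscalibrated, or is power necessarily lost when $\Sigma_V$ is unknown, and how much? We answer this for rank-one alternatives, the first type in their simulations, and for every fixed $T$.

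Two extreme cases are known. With $\Sigma_V$ given, there are $Tq$ independent vectors, and Onatski, Moreira and Hallin (2013) found the power envelope and the threshold $\{p/(Tq)\}^{1/2}$. Johnstone and Onatski (2020) extended this to the classical two-Wishart problems. With $\Sigma_V$ unknown and $T=1$, Hoff (2016) showed that no invariant test has nontrivial power in all directions.

In between, tests have been proposed by Efron (2009), Chen and Liu (2018) and Touloumis, Marioni and Tavaré (2021). Ren et al. (2026) give a general central limit theorem for separable sample covariance matrices. Franks et al. (2021) obtain estimation rates for one factor, up to logarithms, when the other is arbitrary. To our knowledge, neither the optimal power nor the detection threshold is known for any $T\ge2$.

The first contribution of this paper is the limit of the minimax power over all tests, together with a test of exact size that attains it. The test whitens the columns one after another and gives them unequal weights.

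The second contribution is the corresponding limit for tests invariant under all invertible linear maps of the columns. It shows that no calibration makes whitening by the sample column covariance optimal.

The third contribution is a power bound at each prescribed limiting spectrum of $\Sigma_V$. We show that it is sharp, among tests of constant size, when $\Sigma_V=I$.

Several ideas are borrowed. Reduction by the triangular group, and its advantage over the full linear group, go back to Hunt and Stein and to James and Stein (1961). Gerard and Hoff (2015) use this group for Kronecker estimation. Matching a second moment with cycle statistics is the method of Janson (1995). For spiked matrices see Banerjee and Ma (2018), and Perry et al. (2018) for truncation.

Section 2 describes the test and Section 3 gives an auxiliary central limit theorem. Section 4 contains the main results. Section 5 treats a prescribed spectrum, and Section 6 states what remains open. All proofs are in the supplementary material.

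## 2 Testing procedure

Let the entries of $X_t$ be independent $\mathcal N(0,1)$. Given $\Sigma_{U_0}>0$ and $h>-1$, $h\neq0$, we test
$$H_0:\Sigma_U=\Sigma_{U_0}\quad\text{against}\quad H_h:\Sigma_U=\Sigma_{U_0}^{1/2}(I+hvv')\Sigma_{U_0}^{1/2},\quad\|v\|=1.$$
The direction $v$ is unknown, and $\Sigma_V>0$ is arbitrary under both hypotheses. Its scale is also free, so the hypotheses concern $\Sigma_U$ up to a scalar, which is all that (1) identifies.

Put
$$m=Tp,\qquad n=\min(q,m),\qquad d=T^2-1,\qquad \mathbf v=I_T\otimes v .$$
Stack the matrices $\Sigma_{U_0}^{-1/2}Y_t$ vertically into an $m\times q$ matrix $Y$. Its row covariance is $I_m$ under $H_0$ and $\Omega=I_m+h\mathbf v\mathbf v'$ under $H_h$. For $j\le n$, let $P_j$ project onto the span of the first $j$ columns of $Y$, and set $P_0=0$, $P_m=I$. Write $\operatorname{tr}_T$ for the sum of the $T$ diagonal $p\times p$ blocks of an $m\times m$ matrix.

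The procedure uses cut points $0=j_0<\dots<j_N=m$. The *full design* is $\{0,1,\dots,n\}\cup\{m\}$, and the *coarse design* is $\{0,n,m\}$. With $s_i=j_i/m$, define
$$a(s)=\frac{(1+h)s}{1+hs},\qquad \omega_i=\frac{a(s_i)-a(s_{i-1})}{s_i-s_{i-1}}=\frac{1+h}{(1+hs_{i-1})(1+hs_i)}.\tag{2}$$
The reason for these weights is that $\mathbf v'P_j\mathbf v$ is close to $(j/m)I_T$ under $H_0$ and to $a(j/m)I_T$ under $H_h$.

**Algorithm 1 (Test of $H_0$ at level $\alpha$).**

1. Form $Y$ and obtain the projections $P_{j_i}$ by Gram–Schmidt.
2. Compute the $p\times p$ matrix $S_w=\operatorname{tr}_T\sum_{i=1}^N(1-\omega_i^{-1})(P_{j_i}-P_{j_{i-1}})$.
3. Compute $\mathcal K=\int\exp(m\,u'S_wu/2)\,du$, where $du$ is the uniform probability on the unit sphere of $\mathbb R^p$.
4. Reject when $\mathcal K$ exceeds the upper $\alpha$-quantile of its law for a standard Gaussian $Y$, randomizing at ties.

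The statistic $\mathcal K$ depends only on the eigenvalues of $S_w$. For the coarse design with $q<m$, the matrix $S_w$ is an affine function of the row sample covariance after whitening by $Y'Y/m$. The full design whitens by the Cholesky factor and then weights each column according to its position.

## 3 Trace statistics

We analyse $\mathcal K$ through polynomial statistics. Let $J=T\,\mathrm{Vec}(I_T)\mathrm{Vec}(I_T)'-I_{T^2}$. It has the eigenvalue $d$ once and the eigenvalue $-1$ with multiplicity $d$. For a symmetric $m\times m$ matrix $A$ and $k\ge2$, put
$$\xi_k=\operatorname{tr}\big[\{(I_T\otimes A)(J\otimes I_p)\}^k\big],\qquad d_k=\operatorname{tr}J^k=d^k+(-1)^kd .$$

**Theorem 1 (Trace statistics).** *Fix $T\ge2$ and $K$, and let $p\to\infty$. Let $A$ be random and symmetric, with $\operatorname{tr}A=0$, $\|A\|\le C$ and $m^{-1}\operatorname{tr}A^2\to\chi$ in probability. Set $\mu_k=0$ for odd $k$ and $\mu_{2l}=\chi^l\{d^l+(-1)^l(T-1)\}$.*

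*(i) If the law of $A$ is invariant under orthogonal conjugation, then $\xi_2,\dots,\xi_K$ converge jointly to independent $\mathcal N(\mu_k,2k\chi^kd_k)$ variables.*

*(ii) Suppose instead that it is invariant under conjugation by the orthogonal matrices $Q$ with $Q\mathbf v=\mathbf v$, and that $\mathbf v'A\mathbf v\to\delta I_T$ in probability. Then the same holds with means $\mu_k+\delta^kd_k$.*

The covariance in (i) is an instance of real second order freeness (Mingo and Popa, 2013). The shift in (ii) is related to conditional freeness (Cébron, Dahlqvist and Gabriel, 2022; Cébron and Gilliers, 2022). We give a direct proof.

Define
$$\Lambda_K=\sum_{k=2}^K\frac{\xi_k-\mu_k}{2k},\qquad \tau_K^2=\sum_{k=2}^K\frac{\chi^kd_k}{2k}.\tag{3}$$
The limit of $\Lambda_K$ is $\mathcal N(0,\tau_K^2)$ in case (i). It is $\mathcal N(\tau_K^2,\tau_K^2)$ in case (ii) with $\delta=\chi$.

## 4 Sizes and powers of the testing procedure

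### 4.1 The limiting parameters

**Condition 1.** The values $T\ge1$, $h$ and $\alpha\in(0,1)$ are fixed, $p\to\infty$, and $n/m\to c\in(0,1]$.

As $K\to\infty$, $\tau_K^2$ increases to
$$\tau^2(\chi)=\begin{cases}-\frac12\log(1-d\chi)-\frac d2\log(1+\chi),&d\chi<1,\\ \infty,&d\chi\ge1.\end{cases}$$
Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$-quantile. Put
$$\Pi(\chi)=\Phi\{\tau(\chi)-z_\alpha\}.$$
The two values of $\chi$ that matter are
$$\chi_{\rm inv}=\frac{c(1-c)h^2}{(1+ch)^2},\qquad \chi_*=\chi_{\rm inv}+\frac{c^3h^2(1+h)^2}{3(1+ch)^3}.\tag{4}$$

### 4.2 Sizes and powers

The minimax power is
$$\mathcal P=\sup_\varphi\ \inf_{v,\Sigma_V}\mathbb E_{h,v,\Sigma_V}\varphi,$$
where $\varphi$ ranges over all tests whose size is at most $\alpha$ for every $\Sigma_V$.

**Theorem 2 (Minimax power).** *Algorithm 1 has size exactly $\alpha$ for every $\Sigma_V$, and its power does not depend on $v$ or $\Sigma_V$. Under Condition 1,*
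$$\mathcal P\longrightarrow\Pi(\chi_*),$$
*and the power of Algorithm 1 with the full design has the same limit.*

Call a test *invariant* if $\varphi(YM)=\varphi(Y)$ for every invertible $q\times q$ matrix $M$. Examples are the likelihood ratio test and tests based on the maximum likelihood estimator of the shape of $\Sigma_U$, when these exist. So are tests based on the row sample covariance after whitening by $Y'Y/m$. Let $\mathcal P_{\rm inv}$ be the minimax power within this class.

**Theorem 3 (Invariant tests).** *Under Condition 1, $\mathcal P_{\rm inv}\to\Pi(\chi_{\rm inv})$. Algorithm 1 with the coarse design attains this limit.*

For $T=1$ both limits equal $\alpha$, in agreement with Hoff (2016). For $T\ge2$, the function $\tau$ is strictly increasing while finite. Hence invariant tests lose power whenever their limiting power is below one.

### 4.3 Detection thresholds

Call $h$ *detectable* if the minimax power tends to one for every $\alpha$. Theorems 2 and 3 give the following at once.

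**Corollary 1.** *Under Condition 1, $h$ is detectable if and only if $(T^2-1)\chi_*\ge1$. For $q\ge Tp$ this reads*
$$(T^2-1)h^2\ge3(1+h).$$
*In particular, for $T=2$, $q\ge2p$ and $h>0$, the condition is $h\ge(1+\sqrt5)/2$.*

*Invariant tests detect $h$ if and only if $|h|\{dc(1-c)\}^{1/2}\ge1+ch$. If $c\ge1-T^{-2}$, they detect no positive spike, however large.*

**Table 1.** Thresholds for positive spikes, computed from the formulas.

| $T$ | $q/p$ | $\Sigma_V$ known | Minimax | Invariant |
|---|---|---|---|---|
| 2 | 1 | 0.71 | 1.64 | 2.73 |
| 2 | 2 | 0.50 | 1.62 | $\infty$ |
| 3 | 1 | 0.58 | 0.91 | 1.00 |
| 3 | 3 | 0.33 | 0.83 | $\infty$ |

Thus adding columns can destroy the power of every invariant test. The minimax power never decreases with $q$, but it stops improving at $q=Tp$.

## 5 Prescribed column spectrum

Theorem 2 concerns the worst $\Sigma_V$. We now ask what can be achieved at a particular one by *similar* tests, those of size exactly $\alpha$ for every $\Sigma_V$. The assumption on $\Sigma_V$ follows Yu, Xie and Zhou (2023).

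**Condition 2.** The values $T\ge2$, $h$ and $\alpha$ are fixed, $p\to\infty$, and $q/m\to c_0\in(0,\infty)$. The norm of $\Sigma_V$ is bounded, and its spectral distribution converges to a law other than the point mass at zero.

Under $H_0$, the spectral distribution of $S_Y=YY'/m$ then has a nonrandom limit $F$ (Silverstein and Bai, 1995).

**Theorem 4 (Similar tests).** *Under Condition 2, there is a probability law $F_h$ with*
$$\int\frac{x}{x+z}\,dF_h=a\Big(\int\frac{x}{x+z}\,dF\Big)\qquad(z>0).$$
*Let $\chi_F=\int(dF_h/dF-1)^2dF$, with $\chi_F=\infty$ if $F_h\not\ll F$.*

*(i) For every $\epsilon>0$ there is a similar test, constructed from $F$ and $h$, whose limiting power is at least $\Pi(\chi_F)-\epsilon$ for every $v$.*

*(ii) If $\Sigma_V=I$ and $0<h<c_0^{-1/2}$, then $\chi_F=c_0h^2/(1-c_0h^2)$. No similar test has limiting power, minimized over $v$, above $\Pi(\chi_F)$.*

In case (ii),
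$$\tau^2(\chi_F)=-\tfrac12\log(1-T^2c_0h^2)+\tfrac{T^2}2\log(1-c_0h^2).$$
The first term is the variance found by Onatski, Moreira and Hallin (2013) for known $\Sigma_V$. So at $\Sigma_V=I$, similarity costs power but leaves the threshold unchanged.

## 6 Discussion

The results assume Gaussian entries, one spike and fixed $T$. The upper bound in Theorem 2 uses all positive definite $\Sigma_V$, with no bound on the condition number. At a prescribed spectrum other than the identity, we prove only that $\Pi(\chi_F)$ can be approached. We conjecture that it is also the best power of similar tests when the eigenvectors of $\Sigma_V$ are unknown.

## 7 Supplementary material

Section A states a general proposition on mixtures. Section B proves Theorem 1, Sections C and D prove the proposition, and Section E deduces Theorems 2–4. We write $\|\cdot\|$ for the spectral or Euclidean norm and $\Rightarrow$ for weak convergence. Constants $C$ do not depend on $p$.

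### A Outline of the proof

Fix any cut points, and numbers $w_1,\dots,w_m$ that are constant on each block $j_{i-1}<j\le j_i$. Assume that they are monotone, lie in a fixed compact subset of $(0,\infty)$, and satisfy
$$\sum_jw_j=m,\qquad \frac1m\sum_{j\le ms}w_j^2\to\beta(s)\quad(0\le s\le1).$$
Write $W=\mathrm{diag}(w_j)$, $\beta_m=m^{-1}\sum_jw_j^2$ and $\beta=\beta(1)=1+\chi$. For an $m\times T$ matrix $G$ with rows $g_j'$, put
$$b_i=\sqrt m\sum_{j\le j_i}(g_jg_j'-w_jI_T/m),\qquad\|b\|=\max_i\|b_i\|.$$

Consider two probability densities relative to the uniform law on $\{G'G=I_T\}$:
$$L_0(G)\propto\exp\{\tfrac m2\operatorname{tr}G'(I-W^{-1})G\},\qquad L_1(G)\propto L_0(G)e^{R(b)}.\tag{5}$$
We assume:

- $R\ge0$;
- on each ball $\|b\|\le M$, the function $R$ is bounded and Lipschitz, uniformly for large $m$;
- $\|b\|=O_P(1)$ under $L_1$.

By Lemma 2 below, $R=0$ is allowed. For $\iota=0,1$, the mixture $\bar L_\iota(O)=\int L_\iota(O'\mathbf v)\,dv$ is a density relative to Haar measure on the orthogonal group.

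**Proposition 1.** *The most powerful level-$\alpha$ test of Haar measure against $\bar L_1$ has limiting power $\Pi(\chi)$. The size-$\alpha$ test that rejects for large $\bar L_0$ has the same limiting power under $\bar L_1$.*

To prove this, we bound a truncated second moment of $\bar L_\iota$ by $e^{\tau^2(\chi)}$. The statistics $\Lambda_K$ already account for all of this amount, which determines the limit law. We then show that the likelihood of the projections $P_{j_i}$ has the form (5).

### B Proof of Theorem 1

Let $Q$ be Haar orthogonal. Let $E$ run over the matrices $\epsilon_i\epsilon_j'-\epsilon_j\epsilon_i'$, $i<j$, where $\epsilon_i$ are the coordinate vectors. Let $\partial_E$ be the derivative along $Q\mapsto e^{tE}Q$. Then $\mathbb E\,\partial_Ef=0$ for smooth $f$, also conditionally on $\det Q$. Moreover,
$$\partial_E(QBQ')=[E,QBQ'],\qquad\sum_EEBE=B'-(\operatorname{tr}B)I.\tag{6}$$

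A *fixed letter* is a deterministic traceless matrix $B$ of bounded norm, and a *rotated letter* is $QBQ'$ for such a $B$. A *word* is a nonempty product of boundedly many letters of alternating kinds.

**Lemma 1.** *Let $\mathcal W=x_1\cdots x_k$ and $\mathcal W_*=y_1\cdots y_l$ be words.*

*(a) $\mathbb E(\operatorname{tr}\mathcal W)^2=O(1)$.*

*(b) If $\mathcal W$ contains a rotated letter, then $\mathbb E(u'\mathcal Wu_*)^2=O(1/m)$ for deterministic unit vectors $u,u_*$.*

*(c) Up to an error $O(1/m)$ in $L^2$, the quantity $m^{-1}\operatorname{tr}(\mathcal W'\mathcal W_*)$ equals $\prod_im^{-1}\operatorname{tr}(x_i'y_i)$ if $k=l$ and $x_1,y_1$ are of the same kind. Otherwise it equals zero, up to the same error.*

*Proof.* Condition on $\det Q$. The Poincaré inequality gives $\operatorname{var}f\le C\|f\|_{\rm Lip}^2/m$ for the Frobenius metric (Meckes, 2019, Chapter 5). The Lipschitz constants in (a) and (b) are $O(\sqrt m)$ and $O(1)$. So it suffices to show $\|\mathbb E\mathcal W\|=O(1/m)$ for words containing a rotated letter.

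We use induction on the length. A fixed first letter factors out, so let the first letter be rotated. Expand $\sum_EE\,\mathbb E\,\partial_E\mathcal W=0$ by (6). One term is $(1-m)\mathbb E\mathcal W$, and the others give
$$(m-1)\|\mathbb E\mathcal W\|\le C+C\sum\mathbb E|\operatorname{tr}\mathcal W_1| .$$
The sum is over nonempty initial segments $\mathcal W_1$. The whole word occurs only if its last letter is rotated.

In that case, either $k=1$ and the trace is zero, or we merge the last and first letters under the trace. Splitting their product into a traceless part and a scalar leaves traces of shorter words. So the right side is bounded by the induction hypothesis.

For (c), if $x_1,y_1$ differ in kind, then $\mathcal W'\mathcal W_*$ is a word and (a) applies. Otherwise split $x_1'y_1$ in the same way. The traceless part gives a word, and the scalar part removes one letter from each side. Repeat. ∎

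**Part (i).** We use the Laplacian method familiar for traces of Haar matrices (Döbler and Stolz, 2011). By conditioning and passing to subsequences, we may take $A=QA_0Q'$ with $A_0$ deterministic.

Let $e_1,\dots,e_d$ be an orthonormal basis of the real traceless $T\times T$ matrices for the inner product $T^{-1}\operatorname{tr}(x'y)$. Then $J=\sum_ie_i\otimes e_i$. In products with $A$, write $e_i$ for $e_i\otimes I_p$. For $\gamma\in\{1,\dots,d\}^k$, put
$$c_\gamma=\operatorname{tr}(e_{\gamma_1}\cdots e_{\gamma_k}),\qquad X_\gamma=\operatorname{tr}(Ae_{\gamma_1}\cdots Ae_{\gamma_k}).$$
Then $\xi_k=\sum_\gamma c_\gamma X_\gamma$ and $\sum_\gamma c_\gamma^2=d_k$.

Let $\mathcal L=(2m)^{-1}\sum_E\partial_E^2$. By (6), $\mathcal LA=-A$. Hence $\mathcal LX_\gamma+kX_\gamma$ is a sum over pairs of positions of $A$. Writing $X_\gamma=\operatorname{tr}(AM_1AM_2)$ for such a pair, its contribution is $m^{-1}$ times
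$$\{AM_1,AM_2\}-\{AM_1A,M_2\}-\{M_1,AM_2A\}+\{M_1A,M_2A\},$$
where $\{B_1,B_2\}=\operatorname{tr}(B_1'B_2)-\operatorname{tr}B_1\operatorname{tr}B_2$.

By Lemma 1, this contribution tends to zero in $L^1$ unless $k=2l$, the positions are opposite, and $\gamma_i=\gamma_{i+l}$ for all $i\le l$. In that case it tends to $2\chi^l$, and there are $l$ such pairs. If $\mathsf S$ swaps the two factors of $\mathbb R^T\otimes\mathbb R^T$, then
$$\sum_{\gamma_1,\dots,\gamma_l}\operatorname{tr}\{(e_{\gamma_1}\cdots e_{\gamma_l})^2\}=\operatorname{tr}(J^l\mathsf S)=d^l+(-1)^l(T-1).$$
Therefore
$$\mathcal L\xi_k=-k(\xi_k-\mu_k)+o_{L^1}(1).\tag{7}$$

Next, $\partial_E\xi_k=k\operatorname{tr}(E[A,N_k])$, where $N_k=\sum_\gamma c_\gamma e_{\gamma_1}A\cdots Ae_{\gamma_k}$. This matrix is symmetric, because the $e_i'$ also form an orthonormal basis. By Lemma 1(c), in $L^1$,
$$\frac1{2m}\sum_E\partial_E\xi_k\,\partial_E\xi_l=\frac{kl}m\operatorname{tr}([A,N_k]'[A,N_l])\to2k^2\chi^kd_k1\{k=l\}.\tag{8}$$

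Let $\phi(t)=\mathbb E\exp(\mathrm i\sum_lt_l\xi_l)$. Integrate $\mathbb E\{\mathcal L\xi_k\exp(\mathrm i\sum_lt_l\xi_l)\}$ by parts and use (7) and (8). This gives, locally uniformly in $t$,
$$\partial\phi/\partial t_k=(\mathrm i\mu_k-2k\chi^kd_kt_k)\phi+o(1).$$
Integration along rays proves (i).

**Part (ii).** Split $\mathbb R^m$ into the range of $\mathbf v$ and $\mathbb R^T\otimes v^\perp$. Write $A_{00},A_{01},A_{10},A_{11}$ for the blocks of $A$. By invariance, we may condition on $A$ and replace $e_i\otimes I_p$ by $e_i\oplus\tilde e_i$. Here $\tilde e_i=Q'(e_i\otimes I_{p-1})Q$, and $Q$ is an independent Haar matrix of order $m-T$.

Write $A_{11}=A_{11}^\circ+\epsilon I$ with $A_{11}^\circ$ traceless. Since $\operatorname{tr}A=0$, we have $\epsilon=O(1/m)$. Expanding $X_\gamma$ in blocks gives three kinds of terms.

The term that stays in block $0$ tends to $\delta^kc_\gamma$, and so contributes $\delta^kd_k$ to $\xi_k$.

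A term that visits both blocks is a trace of bounded $T\times T$ matrices. One of them has the form $A_{01}\tilde eA_{11}\cdots\tilde eA_{10}$, which tends to zero by Lemma 1(b).

In the term that stays in block $1$, replace $A_{11}$ by $A_{11}^\circ$. The first-order errors are $\epsilon$ times traces of words, and the remaining errors are $O(m\epsilon^2)$. Both vanish. Part (i), with $p-1$ in place of $p$, applies to what remains. ∎

### C Conditioned Gaussian sums

Fix $l$. Let $Z$ be $m\times l$ with independent rows $z_j\sim\mathcal N_l(0,C_j/m)$, where the eigenvalues of the $C_j$ lie in a fixed compact subset of $(0,\infty)$. Let $B_m(s)$ interpolate $\sqrt m\sum_{j\le ms}(z_jz_j'-C_j/m)$ linearly. Conditional laws are taken in their continuous versions. The next lemma follows the argument of Liggett (1968).

**Lemma 2.** *(a) For large $m$, $B_m(1)$ has a continuous, uniformly bounded density.*

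*(b) Let $C_j=w_jI_l$. Let $B$ be the continuous symmetric Gaussian process with mean zero, independent increments, and independent entries on and above the diagonal, of variance $2\beta(s)$ and $\beta(s)$ respectively. The density of $B_m(1)$ converges uniformly to that of $B(1)$. For each fixed symmetric $\Xi$, the law of $B_m$ given $B_m(1)=\Xi$ converges in $C[0,1]$ to that of $B$ given $B(1)=\Xi$.*

*Proof.* An increment with at least $\epsilon m$ terms has characteristic function of modulus at most $\{1+\|\Theta\|_F^2/(Cm)\}^{-\epsilon m/4}$ at a symmetric $\Theta$. This bound decreases in $m$ and is eventually integrable. Fourier inversion gives (a).

In (b), Donsker's theorem for triangular arrays gives $B_m\Rightarrow B$. Dominated convergence then gives uniform convergence of the densities of increments.

For $s<1$, let $\pi_s$ be the density of the increment formed by the terms $j>ms$. Relative to its unconditional law, $(z_j)_{j\le ms}$ has conditional density
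$$\pi_s\{\Xi-B_m(\lfloor ms\rfloor/m)\}/\pi_0(\Xi).$$
This is bounded and converges uniformly to its Gaussian counterpart. Hence the conditioned process converges on compact subintervals of $[0,1)$. In the same way, $(z_j)_{j>m/3}$ has a bounded conditional density. This controls the modulus of continuity on $[1/2,1]$. ∎

Let $f$ be the density of $Z'Z$. Write $f_W$ when $C_j=w_jI$, and $f_I$ when $C_j=I$. Suppose $Z$ has density $\varphi$ relative to the latter case. For $S>0$ and $\mathcal U$ uniform on $\{\mathcal U'\mathcal U=I_l\}$, the polar decomposition gives
$$f(S)\,\mathbb E\{\eta(Z)\mid Z'Z=S\}=f_I(S)\,\mathbb E\{(\varphi\eta)(\mathcal US^{1/2})\}.\tag{9}$$
In particular, $L_0$ is the law of $Z$ given $Z'Z=I_T$ when $C_j=w_jI_T$. So $\|b\|=O_P(1)$ under $L_0$.

Write $\varrho_l=f_W/f_I$ in dimension $l$. Lemma 2 also gives
$$\varrho_l(I+\Xi/\sqrt m)\to\beta^{-l(l+1)/4}\exp\{(1-\beta^{-1})\operatorname{tr}\Xi^2/4\}.\tag{10}$$

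### D Proof of Proposition 1

Here $\mathbb E$ without a subscript is Haar expectation, and $\tau=\tau(\chi)$. Fix $\iota\in\{0,1\}$ and $M>0$. Define
$$H=\min\{1,(M+1-\|b\|)_+\}\,L_\iota/L_0,\qquad\tilde L=\int(L_0H)(O'\mathbf v)\,dv .$$
Since $R\ge0$, we have $L_1/L_0=\kappa e^R$ with $\kappa\le1$. So $H$ is a uniformly bounded, uniformly Lipschitz function of $b$. Also $0\le\tilde L\le\bar L_\iota$, and tightness of $\|b\|$ gives
$$\lim_{M\to\infty}\limsup_{p\to\infty}\mathbb E(\bar L_\iota-\tilde L)=0.\tag{11}$$

**Lemma 3.** *If $d\chi<1$, then $\limsup\mathbb E\tilde L^2\le e^{\tau^2}$.*

*Proof.* For two directions with inner product $\rho$, the matrix $(O'\mathbf v,O'\mathbf v_*)$ is distributed as $\mathcal UI_\rho^{1/2}$, where
$$I_\rho=\begin{pmatrix}I_T&\rho I_T\\\rho I_T&I_T\end{pmatrix}.$$
Let $\mathbb E_W$ refer to $Z=(G,G_*)$ with $C_j=w_jI_{2T}$. By (9), $\mathbb E\tilde L^2$ is the mean of
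$$\Psi(\rho)=\frac{\varrho_{2T}(I_\rho)}{\varrho_T(I)^2}\,\mathbb E_W\{H(G)H(G_*)\mid Z'Z=I_\rho\}.$$
The mean is over $\rho$, whose density is at most $C\sqrt p(1-\rho^2)^{(p-3)/2}$. The density of $\sqrt p\rho$ converges to the standard normal density.

**Step 1: small overlaps.** Let $\rho=x/\sqrt p$ with $x$ fixed. By Lemma 2, the two diagonal blocks of the conditioned process $B_m$ converge to independent bridges. Two independent draws from $L_0$ give the same limit. The bounded Lipschitz distance metrizes weak convergence. So the conditional expectation above is $(\int L_0H)^2+o(1)\le1+o(1)$.

Put $\vartheta=T^2(1-\beta^{-1})$. Then $1-\vartheta=(1-d\chi)/(1+\chi)>0$, and (10) yields
$$\limsup\Psi(x/\sqrt p)\le\beta^{-T^2/2}e^{\vartheta x^2/2}.\tag{12}$$

**Step 2: overlaps near $\pm1$.** We have $L_0H\le e^{Cm}$. Hence $|\rho|>\rho_0$ contributes $o(1)$ if $\rho_0<1$ is fixed close enough to one.

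**Step 3: the remaining overlaps.** By symmetry, let $0\le\rho\le\rho_0$. By continuity, we can choose $\lambda\ge0$ and $r_j\in[0,1)$ with
$$\frac{r_j}{1-r_j^2}=\lambda w_j,\qquad\frac1m\sum_jw_jr_j=\rho .$$
Since $\min_jr_j\le\rho$, we get $\lambda\le C\rho$. Thus $r_j\le C\rho$, and the $r_j$ stay away from one. They are also monotone and constant on blocks.

Let $\mathbb P_r$ be the law of $Z$ with $C_j=w_jI_{r_j}$. Direct calculation gives
$$\frac{d\mathbb P_W}{d\mathbb P_r}=\prod_j(1-r_j^2)^{T/2}\exp\Big[\frac{m\lambda}2\Big\{\sum_jr_j(\|g_j\|^2+\|g_{*j}\|^2)-2\operatorname{tr}G'G_*\Big\}\Big].$$
Suppose $Z'Z=I_\rho$ and $H(G)H(G_*)>0$. Then $\operatorname{tr}G'G_*=T\rho$. Summation by parts with $\|b\|\le M+1$ gives
$$\Big|\sum_jr_j\|g_j\|^2-T\rho\Big|\le C\rho/\sqrt m,$$
and likewise for $G_*$. So the exponential is at most $e^{C\sqrt m\rho^2}$.

For each $k\ge1$, the inequalities of Jensen and Cauchy–Schwarz give
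$$\rho^{2k}\le\Big(\frac1m\sum_jw_jr_j^k\Big)^2\le\frac{\beta_m}m\sum_jr_j^{2k}.$$
Divide by $k$ and sum over $k$ to obtain
$$\prod_j(1-r_j^2)\le(1-\rho^2)^{m/\beta_m}.$$

By Lemma 2, the density of $Z'Z$ under $\mathbb P_r$ is at most $Cf_I(I)$. The Wishart formula gives $f_I(I_\rho)\ge f_I(I)(1-\rho^2)^{Tm/2}$. Changing measure in (9), we conclude that
$$\Psi(\rho)\le C(1-\rho^2)^{-pT^2(1-1/\beta_m)/2}e^{C\sqrt m\rho^2}.$$

Since $\vartheta<1$, the product of this bound and the density of $x=\sqrt p\rho$ is eventually at most $Ce^{-x^2/C}$. The reverse Fatou lemma and (12) now give
$$\limsup\mathbb E\tilde L^2\le\beta^{-T^2/2}(1-\vartheta)^{-1/2}=(1+\chi)^{-d/2}(1-d\chi)^{-1/2}=e^{\tau^2}.\qquad∎$$

**Completion of the proof.** If $\tau=0$, Lemma 3 and (11) give $\mathbb E|\bar L_\iota-1|\to0$, which proves the proposition. So assume $T\ge2$ and $\chi>0$.

Take $A=O(W-I)O'$. Under the density $L_\iota(O'\mathbf v)$, its law has the invariance required in Theorem 1(ii). Summation by parts gives
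$$\mathbf v'A\mathbf v=\sum_j(w_j-1)g_jg_j'=(\beta_m-1)I_T+O(\|b\|/\sqrt m)\to\chi I_T .$$
The law of the $\xi_k$ does not depend on $v$. Therefore $\Lambda_K\Rightarrow\mathcal N(0,\tau_K^2)$ under Haar measure, and $\Lambda_K\Rightarrow\mathcal N(\tau_K^2,\tau_K^2)$ under both $\bar L_0$ and $\bar L_1$.

*Case $d\chi<1$.* For $y>0$, put $\ell=\min\{y,\exp(\Lambda_K-\tau_K^2/2)\}$. Let $\zeta=\exp(\tau_KZ_0-\tau_K^2/2)$ with $Z_0$ standard normal, and let $\sigma_{K,y}$ be the mean of $\min(y,\zeta)^2$. Then $\mathbb E\ell^2\to\sigma_{K,y}$. Also $\mathbb E\bar L_\iota\ell$ tends to the mean of $\zeta\min(y,\zeta)$, which is at least $\sigma_{K,y}$.

Expand $\mathbb E(\tilde L-\ell)^2$, apply Lemma 3, and let $M\to\infty$ using (11). This gives
$$\limsup\mathbb E|\bar L_\iota-\ell|\le(e^{\tau^2}-\sigma_{K,y})^{1/2}.$$
As $y\to\infty$, $\sigma_{K,y}\to e^{\tau_K^2}$. So the bound vanishes when $y\to\infty$ and then $K\to\infty$.

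It follows that $\mathbb E|\bar L_0-\bar L_1|\to0$, and that $\log\bar L_\iota\Rightarrow\mathcal N(-\tau^2/2,\tau^2)$ under Haar measure. The Neyman–Pearson lemma and Le Cam's third lemma give both claims.

*Case $d\chi\ge1$.* Now $\tau_K\to\infty$. The test based on $\Lambda_K$ has limiting power $\Phi(\tau_K-z_\alpha)$ against $\bar L_0$, for every $K$. So the most powerful test $\varphi_0$ against $\bar L_0$ satisfies $\mathbb E\bar L_0(1-\varphi_0)\to0$.

For $\iota=1$ and fixed $M$ we have $\tilde L\le C\bar L_0$. Hence $\mathbb E\tilde L(1-\varphi_0)\to0$, and (11) gives $\mathbb E\bar L_1(1-\varphi_0)\to0$. ∎

### E Proof of results in Sections 4 and 5

#### E.1 The likelihood of the projections

Write $Y=\Omega^{1/2}\tilde Y$ and $\tilde Y=X\Delta$, where $X$ is standard Gaussian, $\Delta$ is upper triangular and $\Delta'\Delta=\Sigma_V$. The projections $P_j$ do not depend on $\Delta$. Under $H_0$ they are distributed as the projections onto the leading columns of a Haar matrix $O$. Also $\mathcal K$ is unchanged by a common rotation of the rows of the $T$ blocks of $Y$. This proves the first sentence of Theorem 2.

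Take either design, and set $w_j=\omega_i$ for $j_{i-1}<j\le j_i$. By (2), these weights satisfy the assumptions of Section A. With $G=O'\mathbf v$ and $\Gamma_i=\mathbf v'P_{j_i}\mathbf v$, we have $b_i=\sqrt m\{\Gamma_i-a(s_i)I\}$.

**Lemma 4.** *The likelihood ratio of $(P_{j_i})_i$ at direction $v$ is $L_1(O'\mathbf v)$, for a function $R$ that satisfies the assumptions of Section A.*

*Proof.* We use the following formula of Chikuse (1990). The span of $l$ independent $\mathcal N_k(0,\Sigma)$ vectors, with orthonormal basis $B$, has density $(\det\Sigma)^{-l/2}\det(B'\Sigma^{-1}B)^{-k/2}$ relative to the uniform law.

Take $\Delta=I$. Given the first $j_{i-1}$ columns, project the next $l=j_i-j_{i-1}$ columns onto their orthogonal complement. Let $D_i$ be the leading minor of order $j_i$ of $O'\Omega^{-1}O$. By Schur complements, the two determinants in the formula are $D_{i-1}\det\Omega$ and $D_i/D_{i-1}$.

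With $\theta=h/(1+h)$, we have $D_i=\det(I_T-\theta\Gamma_i)$. Multiplying over $i<N$ shows that the likelihood ratio is proportional to
$$\prod_{i=1}^{N-1}\det(I_T-\theta\Gamma_i)^{-n_i},\qquad n_i=(j_{i+1}-j_{i-1})/2 .$$

Put $\theta_i=\theta(1+hs_i)$. From (2),
$$I-\theta\Gamma_i=\frac{I-\theta_ib_i/\sqrt m}{1+hs_i},\qquad n_i\theta_i=\frac m2(\omega_{i+1}^{-1}-\omega_i^{-1}).$$
Write $-\log(1-x)=x+\psi(x)$, so that $\psi\ge0$. By summation by parts, the linear terms of the log likelihood add up to a constant minus $\frac m2\operatorname{tr}G'W^{-1}G$. This is (5) with
$$R(b)=\sum_{i<N}n_i\operatorname{tr}\psi(\theta_ib_i/\sqrt m)\ge0 .$$
We have $\sum n_i\le m$, and $|\psi'(x)|\le2|x|$ for $|x|\le1/2$. So $R$ is uniformly bounded and Lipschitz on balls.

It remains to prove tightness. Let $Y_{(j)}$ consist of the first $j$ columns of $Y$. For $z\ge0$, whenever the inverses exist, the Woodbury formula gives
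$$\mathbf v'Y_{(j)}(Y_{(j)}'Y_{(j)}+zI)^{-1}Y_{(j)}'\mathbf v=a\big\{\mathbf v'\tilde Y_{(j)}(\tilde Y_{(j)}'\tilde Y_{(j)}+zI)^{-1}\tilde Y_{(j)}'\mathbf v\big\}.\tag{13}$$
At $z=0$ this says $\Gamma_i=a(\tilde\Gamma_i)$, where $(\tilde\Gamma_i)$ has the null law. Lemma 2 with $W=I$ gives $\max_i\|\tilde\Gamma_i-s_iI\|=O_P(m^{-1/2})$. Since $a$ is Lipschitz on $[0,1]$, we get $\|b\|=O_P(1)$. ∎

#### E.2 Proof of Theorems 2 and 3

For the coarse design, the limiting weights are $(1+h)/(1+ch)$ on $[0,c]$ and $1/(1+ch)$ on $(c,1]$. Their variance is $\chi_{\rm inv}$. The full design replaces the first value by $a'(s)=(1+h)/(1+hs)^2$. This increases the variance by
$$\int_0^c a'(s)^2\,ds-\frac{c(1+h)^2}{(1+ch)^2}=\frac{c^3h^2(1+h)^2}{3(1+ch)^3},$$
which gives $\chi_*$.

Since $\operatorname{tr}G'(I-W^{-1})G=v'S_wv$, the statistic $\mathcal K$ is a constant multiple of $\bar L_0$. Proposition 1 and Lemma 4 therefore give the stated powers of Algorithm 1. The minimum power over $v$ is at most the average power. So the same limits bound all tests that depend only on the projections of the design.

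An invariant test depends only on the column space of $Y$, that is, on $P_n$. This proves Theorem 3.

For Theorem 2 we use the Hunt–Stein theorem (Lehmann and Romano, 2005, Theorems 8.5.1 and 6.5.1; Bondar and Milnes, 1981). It states that, for a dominated family preserved by an amenable Lie group, every test $\varphi$ has a counterpart $\varphi_1$, invariant under that group, with
$$\inf_g\mathbb E_{g\nu}\varphi\le\mathbb E_\nu\varphi_1\le\sup_g\mathbb E_{g\nu}\varphi\quad\text{for every parameter }\nu .$$

The invertible upper triangular $q\times q$ matrices form a solvable, hence amenable, group. Acting on $Y$ from the right, they fix $(h,v)$ and act transitively on $\Sigma_V$. On the set where the first $n$ columns are independent, $(P_1,\dots,P_n)$ is a maximal invariant. This also holds for $q>m$, because the later columns can then be reduced to zero.

So $\mathcal P$ equals the minimax power of tests that depend only on the full design. This proves Theorem 2. ∎

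#### E.3 Proof of Theorem 4

The matrix $\tilde S=\tilde Y\tilde Y'/m$ is orthogonally invariant. By Lemma 1(b),
$$\mathbf v'\tilde S(\tilde S+z)^{-1}\mathbf v\to\Big(\int\frac x{x+z}\,dF\Big)I_T .$$
Apply (13) with $j=q$ and $mz$ in place of $z$. The norm of $S_Y$ is bounded with probability tending to one. The functions $1$ and $x/(x+z)$ span a dense subspace of the continuous functions on a compact subinterval of $[0,\infty)$.

Hence $F_h$ exists, and $\mathbf v'\eta(S_Y)\mathbf v\to(\int\eta\,dF_h)I_T$ for every bounded continuous $\eta$. The spectral distribution of $S_Y$ still tends to $F$, since $S_Y-\tilde S$ has bounded rank.

**Part (i).** The divergence $\chi_F$ is the supremum of $\{\int\eta\,d(F_h-F)\}^2/\operatorname{var}_F\eta$ over bounded continuous $\eta$ with $\operatorname{var}_F\eta>0$. Take $\eta$ with ratio $\chi>0$; if there is none, the claim is trivial. Rescale it so that $\operatorname{var}_F\eta=\int\eta\,d(F_h-F)=\chi$.

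Let $A$ be the traceless part of $\eta(S_Y)$. Reject for large $\Lambda_K$, using its conditional quantile given the eigenvalues of $S_Y$ when the eigenvectors are Haar, and randomizing at ties. This test is similar.

By Theorem 1(i), the critical value tends to $\tau_Kz_\alpha$. By Theorem 1(ii), the power tends to $\Phi(\tau_K-z_\alpha)$. Choosing $\eta$ and then $K$ proves (i).

**Part (ii).** Under $H_0$, the statistic $Y'Y$ is complete and sufficient. So a similar test has conditional size $\alpha$ given $Y'Y$. Given $Y'Y$, we can write $Y=OY^0$ with $O$ Haar under $H_0$. Here $Y^0$ is fixed and $Y^0Y^{0\prime}=m\,\mathrm{diag}(x_j)$, with the $x_j$ ordered.

At $\Sigma_V=I$, the conditional likelihood ratio is proportional to $\exp(\frac{m\theta}2\sum_jx_j\|g_j\|^2)$. This is $L_0$ with $w_j=(\lambda-\theta x_j)^{-1}$, where $\lambda>\theta\max_jx_j$ is chosen so that $\sum_jw_j=m$.

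Now $F$ is the Marchenko–Pastur law. To the right of its support, $s(z)=\int(z-x)^{-1}dF$ solves $z=1/s+c_0/(1-s)$ and takes all values in $(0,(1+\sqrt{c_0})^{-1})$. This interval contains $\theta$. Setting $s=\theta$ shows that $w(x)=(1+c_0h-\theta x)^{-1}$ satisfies
$$\int w\,dF=1,\qquad\int w^2\,dF=(1-c_0h^2)^{-1}.$$

For $0<h<c_0^{-1/2}$, the largest $x_j$ tends to the edge $(1+\sqrt{c_0})^2$ under the alternative (Baik and Silverstein, 2006). Hence $\lambda\to1+c_0h$. Along almost surely convergent subsequences, the weights satisfy the assumptions of Section A, with every index a cut point.

Tightness of $\|b\|$ gives $dF_h=w\,dF$, and thus the formula for $\chi_F$. Proposition 1 with $R=0$ bounds the conditional power, averaged over $v$, by $\Pi(\chi_F)+o_P(1)$. The law of $Y'Y$ does not depend on $v$, so taking expectations proves (ii). ∎

## References

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97.

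Banerjee, D. and Ma, Z. (2018). Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. Preprint.

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete* 57.

Cébron, G., Dahlqvist, A. and Gabriel, F. (2022). Freeness of type B and conditional freeness for random matrices. arXiv:2205.01926.

Cébron, G. and Gilliers, N. (2022). Asymptotic cyclic-conditional freeness of random matrices. Preprint.

Chen, X. and Liu, W. (2018). Testing independence with high-dimensional correlated samples. *Ann. Statist.* 46.

Chikuse, Y. (1990). The matrix angular central Gaussian distribution. *J. Multivariate Anal.* 33.

Döbler, C. and Stolz, M. (2011). Stein's method and the multivariate CLT for traces of powers on the compact classical groups. *Electron. J. Probab.* 16.

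Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Stat.* 3.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Gerard, D. and Hoff, P. (2015). Equivariant minimax dominators of the MLE in the array normal model. *J. Multivariate Anal.* 137.

Hoff, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. *J. Multivariate Anal.* 152.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4.

Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. *Ann. Statist.* 48.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

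Liggett, T. M. (1968). An invariance principle for conditioned sums of independent random variables. *J. Math. Mech.* 18.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Mingo, J. A. and Popa, M. (2013). Real second order freeness and Haar orthogonal matrices. *J. Math. Phys.* 54.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Ren, J., Han, X., Yang, Q. and Chen, Y. (2026). Central limit theorem for linear spectral statistics of high-dimensional separable covariance matrices under general conditions. arXiv:2612.01336.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54.

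Touloumis, A., Marioni, J. C. and Tavaré, S. (2021). Hypothesis testing for the covariance matrix in high-dimensional transposable data with Kronecker product dependence structure. *Statist. Sinica* 31.

Yu, L., Xie, J. and Zhou, W. (2023). Testing Kronecker product covariance matrices for high-dimensional matrix-variate data. *Biometrika* 110. arXiv:2105.12975.
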